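# A Short Proof of Personalized $w$-Event Privacy for Infinite Stream Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Services that publish statistics of a data stream often have users who need different levels of protection at different times. Du et al. (2026) give two mechanisms for this setting, Dynamic Personalized Budget Distribution (DPBD) and Dynamic Personalized Budget Absorption (DPBA). Their main theorem states that both meet every user's backward and forward window requirements. However, its proof estimates the budgets case by case and relies on an outside theorem for the privacy of a single release. In this paper, we give a short proof that assumes no earlier result. Specifically, we treat each window as an account and observe that neither mechanism can overdraw one. A one-line sampling inequality, multiplied along the run, then gives the theorem with the same windows and the same constants. The same two lemmas also yield the privacy of the fixed-requirement mechanisms PBD and PBA.

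**Keywords:** Differential privacy · Data streams · $w$-event privacy · Personalized privacy · Adaptive composition

## 1 Introduction

Traffic monitoring and similar services publish a new histogram at every time slot. For such services, $w$-event privacy [9] hides what a user does during any $w$ consecutive slots. Du et al. [4] let each user $u_i$ declare two requirements at every slot $\tau$: a budget $\mathcal E_{B,i,\tau}$ for a window ending at $\tau$, and a budget $\mathcal E_{F,i,\tau}$ for a window starting at $\tau$. Their main result [4, Theorem 8] is that, under DPBD and DPBA, changing $u_i$'s data within these windows changes the probability of any output event by a factor of at most $e^{\mathcal E_{B,i,\tau}+\mathcal E_{F,i,\tau}}$.

These mechanisms select sampling thresholds, test for dissimilarity, absorb unused budget and nullify slots. Very little of this matters for privacy.

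**Example 1.** At slot 5, a user declares a budget of $2$ for slots 5 to 8. Half of it is set aside for publications. If slot 5 spends $0.4$ of this half, the balance is $0.6$. At slot 6, DPBD computes a minimum that contains the term $0.3$, and DPBA computes one that contains the term $0.6$. Whatever the other terms are, the balance stays nonnegative.

*Challenges.* A complete proof has to deal with three points.

(1) **Shared Noise.** All users receive the same noise, but each must be charged only a personal budget.

(2) **Random Budgets.** Budgets depend on earlier noisy answers, some of which are never published.

(3) **Many Cases.** There are two mechanisms, two budget parts and two window directions.

*Contributions.* We settle each point in a few lines.

- We prove the guarantee of one sampled release, and compose such releases under random budgets, in Section 4 (Lemmas 1 and 2).
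- We deduce the fixed-requirement result [4, Theorem 3] in Section 4 (Theorem 1).
- We write DPBD and DPBA as a single rule and prove the main theorem from one invariant in Section 5 (Theorem 2).

The whole proof of the main theorem consists of Lemma 1, Lemma 2 and the argument under Theorem 2. Compared with [4], we keep the usual plan of bounding the spent budget and multiplying likelihood ratios. The saving is that one invariant replaces five separate budget estimates, while the probabilistic steps are proved in full. The two lemmas are known in substance and are credited in Section 2. We do not revisit the complexity or utility bounds of [4].

## 2 Related Work

We review stream mechanisms first and privacy accounting second. Table 1 compares our argument with [4, Appendix 8.5], which contains the only earlier proof of the dynamic theorem that we know.

**Table 1.** Summary of the two proofs.

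| Step | Du et al. [4] | This paper |
|---|---|---|
| One sampled release | taken from [8] | Lemma 1 |
| Composition | product of per-slot ratios, with conditioning left implicit | Lemma 2 |
| DPBD and DPBA budgets | two backward and three forward estimates | one invariant |
| PBD budget | geometric series, then induction on window sums | the same kind of invariant |
| PBA budget | count of absorbed and nullified slots | a telescoping sum |

### 2.1 Stream Release under Differential Privacy

Kellaris et al. [9] define $w$-event privacy, reduce it to a bound on the budget spent in each window, and design the original distribution and absorption mechanisms. Tex et al. [12] study protection that depends on time. Du et al. personalize the mechanisms of [9], first for fixed requirements [2] and then for dynamic ones [4]. However, two of the forward estimates in [4] apply a budget cap one slot after it has expired (Appendix A.2). More recently, Du et al. [3] treat the local model, where each client checks its own window budget before reporting. That work concerns other mechanisms and fixed requirements.

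### 2.2 Personalized and Adaptive Privacy Accounting

Jorgensen et al. [8] introduce the Sampling Mechanism and prove that it gives personalized privacy. Lemma 1 is their result, applied to the Laplace mechanism of Dwork et al. [5]. In proving it, we borrow the comparison with a minimum from Ullman's proof of amplification by subsampling [13]; see also Balle et al. [1].

Rogers et al. [11] show that pure privacy parameters add up even when they are chosen adaptively. Lemma 2 is their argument, applied to one user. Ebadi et al. [6] and Feldman and Zrnic [7] keep a running budget for each individual, and Lécuyer et al. [10] keep one for each block of a stream. We apply the same bookkeeping to declared windows.

## 3 Problem Settings

This section restates the model of [4]. Table 2 lists the main symbols.

**Table 2.** Notations.

| Notation | Description |
|---|---|
| $u_1,\dots,u_n$ | the users |
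| $D_t$, $\boldsymbol r_t$ | the database and the released histogram at slot $t$ |
| $\epsilon^{(1)}_{i,t}$, $\epsilon^{(2)}_{i,t}$ | the amounts $u_i$ spends at slot $t$ on dissimilarity and on publication |
| $B_t$, $F_t$ | the backward and forward windows that a given user declares at slot $t$ |
| $\mathcal E_W$ | the budget declared with window $W$ |

### 3.1 Data Stream

A database holds at most one row per user. A row is a vector in $\{0,1\}^d$ with at most one nonzero entry, and the histogram $Q(D)$ is the sum of the rows of $D$. A stream prefix is a sequence $S=(D_1,\dots,D_T)$ of any finite length $T$.

**Definition 1** (Neighbors [8, 9]). Two databases are *$u_i$-neighbors* if they are equal or differ only by the presence of $u_i$'s row. For a set $J$ of slots, we write $S\sim_{i,J}S'$ if $D_t$ and $D'_t$ are $u_i$-neighbors for $t\in J$ and are equal for $t\notin J$.

### 3.2 Differential Privacy

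**Threat Model.** The curator is trusted and the adversary sees $\mathcal M(S)=(\boldsymbol r_1,\dots,\boldsymbol r_T)$. Window sizes and declared budgets are public.

**Definition 2** (Protection on a set of slots). A mechanism $\mathcal M$ *protects $u_i$ on $J$ at level $R$* if, for all $T$, all $S\sim_{i,J}S'$ and all measurable $O$,
$$\Pr[\mathcal M(S)\in O]\le e^{R}\,\Pr[\mathcal M(S')\in O].$$

**Scope of Protection.** The level requested by $u_i$ applies to changes in $u_i$'s own row. This is explicit in [4, Definition 7] and implicit in the stream definitions that follow it. Appendix A.1 shows that it cannot be dropped.

### 3.3 Personalized Privacy Requirements

A *fixed* requirement of $u_i$ is a window size $w_i\ge1$ and a budget $\mathcal E_i>0$.

A *dynamic* requirement of $u_i$ at slot $t$ consists of the two integer intervals
$$B_t=[\max(1,\,t-w_{B,i,t}+1),\ t],\qquad F_t=[t,\ t+w_{F,i,t}-1],$$
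with positive budgets $\mathcal E_{B_t}=\mathcal E_{B,i,t}$ and $\mathcal E_{F_t}=\mathcal E_{F,i,t}$. We omit the user from the window notation. Each window carries its own budget, even when two windows contain the same slots.

**Definition 3** (Event personalized differential privacy, EPDP [4]). A mechanism is *$(\boldsymbol w,\boldsymbol{\mathcal E})$-EPDP* if it protects each $u_i$ at level $\mathcal E_i$ on every interval of at most $w_i$ slots. It is *$(\tau,\boldsymbol w_B,\boldsymbol w_F,\boldsymbol{\mathcal E}_B,\boldsymbol{\mathcal E}_F)$-EPDP* if it protects each $u_i$ on $B_\tau\cup F_\tau$ at level $\mathcal E_{B,i,\tau}+\mathcal E_{F,i,\tau}$.

## 4 Personalized Window Size Mechanisms

We first describe what the four mechanisms of [4] have in common. We then state the two fixed budget rules and analyze them.

### 4.1 The Common Framework

Data are read only through *calls* to the Sampling Mechanism. A call takes budgets $\epsilon_1,\dots,\epsilon_n\ge0$, a threshold $\theta>0$, and a query $f$ whose value changes by at most $\Delta$ in $\ell_1$ norm between neighbors. It keeps each user's row independently with probability
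$$p_i=\min\left\{1,\ \frac{e^{\epsilon_i}-1}{e^{\theta}-1}\right\}.$$
It returns $f$ of the kept rows, with independent Laplace noise of scale $\Delta/\theta$ added to each coordinate.

In [4], $\theta$ is the positive value among the $\epsilon_i$ that minimizes
$$\mathit{err}=\sum_i p_i(1-p_i)+\Big(\sum_i(1-p_i)\Big)^2+\frac{2}{\theta^2}.$$
If all budgets are zero, the call is *empty*: it reads no data and returns a fixed answer.

Starting from a fixed vector $\boldsymbol r_0$, slot $t$ makes two calls with fresh randomness.

1. **Dissimilarity.** Call the query $\|Q(\cdot)-\boldsymbol r_{t-1}\|_1/d$ on $D_t$, with $\Delta=1/d$ and budgets $\epsilon^{(1)}_{i,t}$. Denote the answer by $\mathit{dis}$.
2. **Publication.** A budget rule either *nullifies* the slot or computes *offers* $o_{i,t}$.
   - If the slot is not nullified and $\mathit{dis}>\sqrt{\mathit{err}}$, with $\mathit{err}$ computed from the offers, call $Q$ on $D_t$ with $\Delta=1$ and budgets $\epsilon^{(2)}_{i,t}=o_{i,t}$. Release the answer as $\boldsymbol r_t$.
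   - Otherwise the call is empty, every $\epsilon^{(2)}_{i,t}$ is $0$, and $\boldsymbol r_t=\boldsymbol r_{t-1}$.

The *transcript* $y=(y_1,\dots,y_{2T})$ lists all answers, including the unpublished dissimilarities. The output is a function of the transcript. Under every rule below, the query, threshold and budgets of a call are functions of the earlier answers and the public requirements.

### 4.2 Budget Distribution and Budget Absorption

Both fixed mechanisms set $\epsilon^{(1)}_{i,t}=\mathcal E_i/(2w_i)$. We call this amount one *share*.

**Personalized Budget Distribution (PBD)** [4, Algorithm 4]. No slot is nullified. The offer is $\rho_{i,t}/2$, where
$$\rho_{i,t}=\frac{\mathcal E_i}{2}-\sum_{k=\max(1,\,t-w_i+1)}^{t-1}\epsilon^{(2)}_{i,k}.$$

**Personalized Budget Absorption (PBA)** [4, Algorithm 5]. Let $l$ be the last publication slot before $t$. If there is none, take $l=0$ and $a_{i,0}=1$. The offer is $a_{i,t}$ shares, where
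$$a_{i,t}=\min\{t-l-a_{i,l}+1,\ w_i\}.\tag{1}$$
The slot is nullified if $a_{i,t}\le0$ for some user.

### 4.3 Analyses

**Privacy Analysis.** We begin with two lemmas that hold for every budget rule.

**Lemma 1.** *Let $K$ and $K'$ be the answer distributions of the same call on two $u_i$-neighbors. Then $K(A)\le e^{\epsilon_i}K'(A)$ for every measurable $A$.*

*Proof.* For an empty call, $K=K'$. Otherwise, let $q$ and $q'$ be the probabilities of $A$ on the two databases when $u_i$'s sampling coin is set to "keep". Let $q_0$ be their common probability when it is set to "drop".

A shift of $\ell_1$ length at most $\Delta$ changes the noise density, which is proportional to $e^{-\theta\|z\|_1/\Delta}$, by a factor of at most $e^\theta$. Averaging over the other users' coins gives $q\le e^\theta m$, where $m=\min\{q',q_0\}$. Since $K'(A)=p_iq'+(1-p_i)q_0\ge m$,
$$K(A)-K'(A)=p_i(q-q')\le p_i(e^\theta-1)\,m\le(e^{\epsilon_i}-1)\,K'(A).\qquad\square$$

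**Lemma 2.** *Let $L(y)=\sum_{t\in J,\,t\le T}\big(\epsilon^{(1)}_{i,t}+\epsilon^{(2)}_{i,t}\big)$ be the amount $u_i$ spends on $J$ along the transcript $y$. If $L(y)\le R$ for every transcript, then the mechanism protects $u_i$ on $J$ at level $R$.*

*Proof.* Let $S\sim_{i,J}S'$. Given the same earlier answers $y_{<s}$, the two runs make the same $s$-th call. Let $K_s$ and $K'_s$ be its answer distributions. They are equal if the call's slot is outside $J$, and Lemma 1 compares them otherwise. Let $A$ be the set of transcripts whose output lies in $O$. Replacing $K_s$ by $K'_s$ one integral at a time, we get
$$\Pr[\mathcal M(S)\in O]=\int_A\prod_{s}K_s(dy_s\mid y_{<s})\le\int_Ae^{L(y)}\prod_{s}K'_s(dy_s\mid y_{<s})\le e^R\,\Pr[\mathcal M(S')\in O].\qquad\square$$

The next theorem is not needed for the main result in Section 5.

**Theorem 1** ([4, Theorem 3]). *PBD and PBA are $(\boldsymbol w,\boldsymbol{\mathcal E})$-EPDP.*

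*Proof.* Fix a user and omit the index $i$. In at most $w$ consecutive slots, dissimilarity costs at most $w$ shares, that is, $\mathcal E/2$. By Lemma 2, it suffices to prove the same bound for publication.

For PBD, we have $\rho_1\ge0$. Slot $t$ spends $0$ or $\rho_t/2$, and sliding the window only returns budget. Hence $\rho_{t+1}\ge\rho_t-\epsilon^{(2)}_t\ge0$ at every step. The last inequality is the required bound for the window ending at $t$.

For PBA, suppose the window has publications at $k_1<\dots<k_s$, spending $\alpha_1,\dots,\alpha_s$ shares. Each $\alpha_j$ is an integer between $1$ and $w$, which settles the case $s\le1$. For $s\ge2$, rule (1) gives $\alpha_1+\alpha_2\le k_2-k_1+1$, and it gives $\alpha_j\le k_j-k_{j-1}$ for $j\ge3$. Adding these inequalities yields $\sum_j\alpha_j\le k_s-k_1+1\le w$. $\square$

## 5 Dynamic Personalized Window Size Mechanisms

We now let the requirements vary with time. Each window $W$ declared by $u_i$ has one account for each part $j\in\{1,2\}$. Its *balance* before slot $t$ is
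$$b^{(j)}_t(W)=\frac{\mathcal E_W}{2}-\sum_{k\in W,\ k<t}\epsilon^{(j)}_{i,k}.$$

### 5.1 Feasibility Condition

A backward requirement cannot undo releases that have already been made. For this reason, [4, Sections 5.1 and 5.2] assumes that the curator admits only feasible backward requirements, with half of the budget assigned to each part. In our notation,
$$b^{(j)}_t(B_t)\ge0\qquad\text{for every user, every slot } t \text{ and } j=1,2.\tag{2}$$
We make the same assumption. Without it, the rules below would produce negative budgets. We assume nothing about forward balances.

### 5.2 One Rule for DPBD and DPBA

Let $\mathcal F_t$ be the collection of $u_i$'s forward windows that contain $t$. Both mechanisms use
$$\epsilon^{(1)}_{i,t}=\min\Big\{b^{(1)}_t(B_t),\ \min_{F\in\mathcal F_t}\frac{\mathcal E_F}{2|F|}\Big\},\qquad
o_{i,t}=\min\Big\{b^{(2)}_t(B_t),\ c\min_{F\in\mathcal F_t}b^{(2)}_t(F),\ G_{i,t}\Big\}.\tag{3}$$

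**DPBD** [4, Algorithm 6] takes $c=1/2$ and $G_{i,t}=\infty$, and nullifies no slot.

**DPBA** [4, Algorithm 7] takes $c=1$. Its $G_{i,t}$ is the largest of the numbers
$$(t-s+1)\frac{\mathcal E_{F_s}}{2|F_s|}-\sum_{k=s}^{t-1}\epsilon^{(2)}_{i,k},\qquad F_s\in\mathcal F_t.$$
It nullifies the slot if one of these numbers is at most $0$ for some user. This is the rule of [4] with the formula for the nullification border substituted in.

### 5.3 Analysis

**Privacy Analysis.** We can now prove the main theorem.

**Theorem 2** ([4, Theorem 8]). *For every slot $\tau$, DPBD and DPBA are $(\tau,\boldsymbol w_B,\boldsymbol w_F,\boldsymbol{\mathcal E}_B,\boldsymbol{\mathcal E}_F)$-EPDP, where the four vectors list the users' requirements at slot $\tau$.*

*Proof.* Fix $u_i$ and $\tau$. Appending the same databases to both prefixes only extends the output, so we may assume $T\ge\max F_\tau$.

We claim that, on every transcript, no account of $B_\tau$ or $F_\tau$ is overdrawn. Each balance is nonnegative just before slot $\tau$: for $B_\tau$ by (2), and for $F_\tau$ because nothing has been spent yet. By (3), the dissimilarity account of $F_\tau$ pays at most $\mathcal E_{F_\tau}/(2|F_\tau|)$ in each of its $|F_\tau|$ slots. Also by (3), every other account pays at most its current balance in each slot from $\tau$ to the end of its window. This proves the claim.

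The four accounts hold $\mathcal E_{B_\tau}+\mathcal E_{F_\tau}$ in total, and everything $u_i$ spends on $B_\tau\cup F_\tau$ is charged to at least one of them. Lemma 2 therefore applies with $J=B_\tau\cup F_\tau$ and $R=\mathcal E_{B_\tau}+\mathcal E_{F_\tau}$. $\square$

The claim holds for every $\tau$ and does not use the signs of the payments. It therefore also shows that the budgets passed to the calls are nonnegative, as Section 4.1 requires.

**Discussion on Generality.** The proof uses no property of $\theta$, the dissimilarity test, the nullification rule or $G_{i,t}\ge0$ beyond their being determined by earlier answers. It also works for any $c\in[0,1]$. The noise enters only through the inequality $q\le e^\theta m$ in Lemma 1, so any $\theta$-differentially private mechanism may replace the Laplace mechanism. Neighbors that replace $u_i$'s row by another row are covered in the same way once $\Delta$ is doubled.

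**Discussion on Infeasible Requests.** In [4], the curator may raise an infeasible backward budget until it becomes feasible. The budget in force is then a function $\mathcal E_{B_\tau}(y)$ of the transcript. Our proof still gives $L(y)\le\mathcal E_{B_\tau}(y)+\mathcal E_{F_\tau}$. The computation in Lemma 2 then bounds the probability ratio by $e^R$ for every set of transcripts on which this sum is at most $R$.

## 6 Conclusion

We have given a self-contained proof that DPBD and DPBA meet dynamic personalized window requirements, and that PBD and PBA meet fixed ones. The argument has three steps: a call reveals no more about a user than that user pays, payments add up along a transcript, and no window pays more than it holds. Since the proof ignores the choices made for accuracy, those choices can be changed without a new privacy analysis.

## Appendix

The two examples below support remarks made in Sections 2 and 3. The proofs do not use them.

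### A.1 The Changed Row Must Belong to $u_i$

Take two users, $d=T=\tau=1$, $\boldsymbol r_0=0$, and windows of size one. Both declared budgets of $u_1$ are $0.1$, and both of $u_2$ are $4$. The dissimilarity budgets are $(0.05,2)$. The offers are $(0.025,1)$ under DPBD and $(0.05,2)$ under DPBA. In each call, the larger threshold has $\mathit{err}\le3$ and the smaller has $\mathit{err}\ge800$. Thus $\theta\ge1$ and $u_2$'s row is always kept.

Let $u_1$'s row be $0$. Let $u_2$'s row be $1$ in $D$ and absent in $D'$. Publication has positive probability on both databases and is at least as likely on $D$. Given publication, the event $\boldsymbol r_1>1$ has probability $1/2$ on $D$ and $e^{-\theta}/2$ on $D'$. The probability ratio is therefore at least $e$, which exceeds $u_1$'s bound $e^{0.2}$. So $u_1$'s requirement cannot extend to $u_2$'s row.

### A.2 The Forward Estimates in the Earlier Proof

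The proof in [4, Appendix 8.5.2] passes through the inequality
$$\sum_{k\in F_t}\epsilon^{(2)}_{i,k}\le\frac{\mathcal E_{F_t}}{2}-\frac1c\,\epsilon^{(2)}_{i,\,t+|F_t|},$$
with $c=1/2$ for DPBD and $c=1$ for DPBA. Slot $t+|F_t|$ lies outside $F_t$, so this window no longer limits its budget.

Take one user whose windows all have size one and budget $4$. Every publication then spends $2c$. With positive probability, slots $t$ and $t+1$ both publish, and the inequality reads $2c\le0$. The error is confined to this intermediate step. The bound $\mathcal E_{F_t}/2$ that [4] derives from it is correct, as the proof of Theorem 2 shows.
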